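\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Fbar}{\overline{\mathcal F}}
\newcommand{\Hone}{\mathcal H^1}
\newcommand{\nn}{\mathfrak n}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} \emph{#2}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Relaxation of the Chan--Marquina--Mulet functional]
{The relaxation of the Chan--Marquina--Mulet functional:\\ bounded images in two dimensions}
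\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $L^1$ lower semicontinuous envelope of the image restoration functional
$\int_\Om|\nabla u|+(1+|\nabla u|^2)^{-3/2}(\Delta u)^2\,dx$ of Chan, Marquina, and Mulet is
determined at every bounded function on a bounded convex planar domain. It is finite only on a
subset of $W^{1,1}$, where it equals the original integral plus $8\pi$ times an integer. This
integer counts the local extrema hidden in the singular set of the gradient. For a continuous
image of finite relaxed energy it is the number of cusps. When the grey levels are constrained to
$[0,1]$, the formula identifies all limits of minimizing sequences of the restoration problem.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The method of Rudin, Osher, and Fatemi \cite{ROF} recovers an image from a noisy datum $g$, defined
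on a planar domain $\Om$, by minimizing
\[
|Du|(\Om)+\lambda\int_\Om(u-g)^2\,dx\,.
\]
Its best known artifact is the \emph{staircase effect}: gradual changes of intensity are turned into
flat regions separated by spurious edges. To suppress it, Chan, Marquina, and Mulet \cite{CMM}
replaced the total variation by a functional of the form
\begin{equation}\label{CMM}
\F(u):=\int_\Om|\nabla u|\,dx+\int_\Om\frac{(\Delta u)^2}{(1+|\nabla u|^2)^{3/2}}\,dx\,,
\end{equation}
whose second term is switched off where the gradient is large. This functional is neither convex nor
coercive on $W^{2,2}(\Om)$. To know which problem is really being solved one has to compute its
relaxation $\Fbar$, that is, its lower semicontinuous envelope in $L^1(\Om)$.

In one dimension this was done by Dal Maso, Fonseca, Leoni, and Morini \cite{DFLM}, for second order
terms $\int\psi(u')|u''|^p\,dx$ with a general weight. For $p>1$ they found that the relaxed energy is
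the total variation plus the original second order integral, with no further term. They left the
higher dimensional problem to later work. Their proofs use that $\psi(u')^{1/p}u''$ is the derivative
of a function of $u'$, and that a truncated derivative is again a derivative. Both facts are lost in
the plane, where, as far as we know, no formula for $\Fbar$ has been available.

We prove (Theorem~\ref{th:main}) that, if $\Om\subset\R^2$ is bounded and convex and
$u\in L^\infty(\Om)$, then
\begin{equation}\label{formula}
\Fbar(u)=\int_\Om|\nabla u|\,dx+\int_\Om\frac{(\Delta u)^2}{(1+|\nabla u|^2)^{3/2}}\,dx+8\pi\,\nn(u)
\end{equation}
when $u$ belongs to an explicit class $X(\Om)\subset W^{1,1}(\Om)$, and $\Fbar(u)=+\infty$ otherwise.
Here $\Delta u$ is understood pointwise almost everywhere.

The last term in \eqref{formula} has no counterpart in the one dimensional formula. The number
$\nn(u)\in\{0,1,\dots,+\infty\}$ is the least number of local extrema that must collapse into the
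singular set of $\nabla u$ when $u$, tilted by a linear function, is approximated by continuous
functions with a bounded number of local extrema (Definition~\ref{def:n}). No bound on derivatives of
the approximating functions enters its definition. For a bounded continuous image of finite relaxed
energy, $\nn(u)$ is the number of cusps (Theorem~\ref{th:cusps}). Thus the tip of $|x|^{1/2}$ costs
exactly $8\pi$, whereas an equally steep saddle costs nothing. At a point of discontinuity, ridges and
valleys can obstruct each other and raise the count (Remark~\ref{rm:examples}).

The formula holds, with $8\pi$ replaced by $4\int_{\R^2}\psi$, for all weights $\psi$ that satisfy the
cubic decay condition \eqref{psi} below. Since $X(\Om)\subset W^{1,1}(\Om)$, these weights allow
neither jumps nor Cantor parts. Weights with faster decay, which do allow them \cite{DFLM,GG}, are not
treated here. For unbounded $u$ we prove only the inequality $\ge$ in \eqref{formula}.

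The lower bound comes from the inequality $(\Delta u)^2\ge4\det\nabla^2u$ and the area formula, as in
the Alexandrov--Bakelman--Pucci estimate. The main work is the upper bound. We have to smooth $u$ near
a singular set of unknown structure, and every superfluous extremum may cost $8\pi$. We do so by solving
a double obstacle problem. The lower obstacle is built along paths on which $u$ ascends, and the upper
one along paths on which it descends. Near the discontinuities of $u$ these paths are squeezed
together, and we redraw them so that the two obstacles remain ordered. Two borrowed tools are
important: the pointwise approach to Hardy inequalities of Haj\l asz \cite{Ha}, and the growing balls of
Jerrard \cite{Je} and Sandier \cite{Sa}.

We mention some related work. The one dimensional theory has been developed further by Acerbi and Mucci
\cite{AM} and by Grunau and Gulyak \cite{GG}. Deckelnick, Grunau, and R\"oger \cite{DGR} proved
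compactness and a lower bound for the relaxed Willmore energy of two dimensional graphs; our estimate
\eqref{hess} plays the role of their Gauss--Bonnet argument. Topological terms in relaxed energies are
familiar from maps into spheres \cite{BBC,GMS}, but the constructions used there do not preserve the
constraint of being a gradient. Convex higher order models, which avoid these difficulties, are studied
in \cite{CL,BKP,PS}.

The paper is organized as follows. In Section~\ref{s:comp} we introduce $X(\Om)$ and $\nn$, and prove
compactness and the lower bound. Section~\ref{s:relax} contains the relaxation theorem and the
description of $\nn$ for continuous images. In Section~\ref{s:stair} we draw the consequences for the
restoration problem with grey levels in $[0,1]$.

\section{Compactness and the lower bound}\label{s:comp}

Throughout the paper $\Om\subset\R^2$ is a bounded convex open set, $B(x,s)$ is the open disc with
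centre $x$ and radius $s$, and $\jap\xi:=(1+|\xi|^2)^{1/2}$. The weight $\psi\in C^1(\R^2)$ satisfies
\begin{equation}\label{psi}
C_0^{-1}\jap\xi^{-3}\le\psi(\xi)\le C_0\jap\xi^{-3}\,,\qquad|\nabla\psi(\xi)|\le C_0\jap\xi^{-4}
\end{equation}
for some $C_0>0$. We set
\[
\kappa:=4\int_{\R^2}\psi\,d\xi\,,\qquad
\E(u;S):=\int_S\psi(\nabla u)(\Delta u)^2\,dx\,,\qquad\E(u):=\E(u;\Om)\,.
\]
For $\psi=\jap\xi^{-3}$ we have $\kappa=8\pi$. Let $\F(u):=\int_\Om|\nabla u|\,dx+\E(u)$ if
$u\in W^{2,2}(\Om)$, let $\F(u):=+\infty$ elsewhere in $L^1(\Om)$, and define
\[
\Fbar(u):=\inf\Big\{\liminf_{k\to\infty}\F(u_k):\ u_k\to u\text{ in }L^1(\Om)\Big\}\,.
\]

\subsection{The space $X(\Om)$}\label{ss:X}
Define $\Psi\colon\R^2\to\R^3$ by $\Psi(\xi):=\jap\xi^{-3/2}(\xi,1)$. This is an embedding with
$|\Psi(\xi)|=\jap\xi^{-1/2}$, and $\Psi(\R^2)\cup\{0\}$ is compact. Computing the radial and tangential
derivatives, which are orthogonal, we find
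\begin{equation}\label{DPsi}
\tfrac12\jap\xi^{-3/2}|h|\le|D\Psi(\xi)h|\le\jap\xi^{-3/2}|h|\qquad\text{for all }\xi,h\in\R^2.
\end{equation}

\begin{definition}
Let $X(\Om)$ be the set of all $u\in W^{1,1}(\Om)$ such that $V:=\Psi(\nabla u)$ belongs to
$W^{1,2}_{\rm loc}(\Om;\R^3)$. The \emph{singular set} $\Sigma_u$ is the Lebesgue null set of points of
$\Om$ at which $\nabla u$ has no finite approximate limit.
\end{definition}

We use the precise representative of $V$ and write $w:=|V|$, so that $w^{-2}=\jap{\nabla u}$. Thus
$x\notin\Sigma_u$ exactly when $x$ is a Lebesgue point of $V$ with $V(x)\ne0$, and at these points we set
$\nabla u(x):=\Psi^{-1}(V(x))$.

Consider the lines parallel to an axis, the circles with a given centre, or the open rays from a given
point. On the compact pieces in $\Om$ of almost every such curve, $V$ is absolutely continuous, its
derivative is square integrable, and $w^{-2}$ is integrable. Hence $w'/w$ is integrable, and so
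\emph{$w$ does not vanish on the curve}. Along it $\nabla u$ is absolutely continuous and $u$ has a $C^1$
representative, with the expected derivatives. We call these curves \emph{regular}.

In particular $\nabla^2u$ is defined a.e., and $\nabla V=D\Psi(\nabla u)\nabla^2u$. We denote its trace
by $\Delta u$, which defines $\E(u)\in[0,+\infty]$ on $X(\Om)$. By \eqref{DPsi} and the description of
Sobolev functions on lines, adding an affine function to $u$ preserves $X(\Om)$, $\nabla^2u$, and
$\Sigma_u$.

\subsection{Compactness}

\begin{theorem}\label{th:comp}
Let $\{u_k\}$ be bounded in $L^1(\Om)$, with $\sup_k\F(u_k)<+\infty$. Then there are a subsequence and
$u\in X(\Om)$ such that
\begin{itemize}
\item[(i)] $u_k\to u$ in $L^1(\Om)$ and $\nabla u_k\to\nabla u$ a.e.\ in $\Om$;
\item[(ii)] $\E(u;S)\le\liminf_k\E(u_k;S)$ for every Borel set $S\subset\Om$;
\item[(iii)] for every $x\in\Om$, $\max_{\partial B(x,s)}|u_k-u|\to0$ in measure as a function of
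$s\in(0,\dist(x,\partial\Om))$.
\end{itemize}
\end{theorem}

\begin{proof}
The field $Z(\xi):=\xi/(\jap\xi+\jap\xi^2)$ satisfies $\operatorname{div}Z=\jap\xi^{-3}$ and
$|Z|\le\jap\xi^{-1}$. For smooth $v$ we have
\[
|\nabla^2v|^2=(\Delta v)^2-2\det\nabla^2v\,,\qquad
\jap{\nabla v}^{-3}\det\nabla^2v=\operatorname{div}\big(\operatorname{cof}\nabla^2v\,Z(\nabla v)\big)\,.
\]
Integration by parts and Young's inequality give, for $\eta\in C^\infty_c(\Om)$,
\begin{equation}\label{hess}
\int_\Om\eta^2\frac{|\nabla^2v|^2}{\jap{\nabla v}^3}\,dx\le
2\int_\Om\eta^2\frac{(\Delta v)^2}{\jap{\nabla v}^3}\,dx+16\int_\Om|\nabla\eta|^2\jap{\nabla v}\,dx\,.
\end{equation}
By density this holds for $v=u_k$. So, along a subsequence, $u_k\to u$ in $L^1(\Om)$, and
$V_k:=\Psi(\nabla u_k)$ converges to some $V$ weakly in $W^{1,2}_{\rm loc}$ and a.e. By Fatou's lemma
$|V|^{-2}\in L^1(\Om)$. Hence $\nabla u_k\to Y:=\Psi^{-1}(V)\in L^1(\Om;\R^2)$ a.e.

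Take a rectangle or an annulus compactly contained in $\Om$, foliated by parallel segments or concentric
circles $\gamma_s$. With norms taken on this set,
\[
\int\max_{\gamma_s}|V_k-V|^2\,ds\le C\|V_k-V\|_{L^2}\|V_k-V\|_{W^{1,2}}\to0\,.
\]
As in Subsection~\ref{ss:X}, $V$ does not vanish on $\gamma_s$ for a.e.\ $s$. So every subsequence has a
further subsequence along which, for a.e.\ $s$, both $\nabla u_k\to Y$ and $u_k\to u$ uniformly on
$\gamma_s$. For segments this shows that $u\in W^{1,1}(\Om)$ with $\nabla u=Y$. For circles it gives (iii).

Finally, by \eqref{psi} and \eqref{DPsi}, $\psi(\nabla u_k)^{1/2}\Delta u_k$ is a linear function of
$\nabla V_k$ whose coefficients are bounded and converge a.e. It therefore converges to
$\psi(\nabla u)^{1/2}\Delta u$ weakly in $L^2_{\rm loc}(\Om)$, and (ii) follows.
\end{proof}

\subsection{Hidden extrema}
Local extrema are not required to be strict unless we say so.

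\begin{definition}\label{def:n}
Let $u\in X(\Om)$ and $\xi\in\R^2$. A sequence $\{f_k\}\subset C(\Om)$ is \emph{admissible for $(u,\xi)$} if
\begin{itemize}
\item[(a)] there are a representative of $u$ and a set $N$ with $\Hone(N)=0$ such that
$f_k(x_k)\to u(x)-\xi\cdot x$ whenever $x_k\to x\in\Om\setminus N$;
\item[(b)] all the $f_k$ have the same finite number of local extremum points, and these can be listed as
$p_k^1,p_k^2,\dots$ so that $p_k^j\to p^j\in\overline\Om$ for each $j$.
\end{itemize}
The \emph{number of hidden extrema} $\nn(u)$ is the minimum of $\#\{j:p^j\in\Sigma_u\}$ over all $\xi$ and
all admissible sequences. It is $+\infty$ if there is no admissible sequence.
\end{definition}

\begin{theorem}\label{th:lower}
Let $u_k\to u$ in $L^1(\Om)$, with $\sup_k\F(u_k)<+\infty$. Then $u\in X(\Om)$, admissible sequences for
$(u,\xi)$ exist for a.e.\ $\xi$, and
\[
\E(u)+\kappa\,\nn(u)\le\liminf_{k\to\infty}\E(u_k)\,.
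\]
\end{theorem}

\begin{proof}
We may assume that the $u_k$ are smooth, that $\E(u_k)$ converges, and that the conclusions of
Theorem~\ref{th:comp} hold.

\step1{If a subsequence of $f_k:=u_k-\xi\cdot x$ satisfies {\rm(b)}, then it satisfies {\rm(a)}.}
Put $f:=u-\xi\cdot x$. For $\Hone$-a.e.\ $x$ we have $\int_{B(x,s)}|\nabla f|=o(s)$ as $s\to0$
\cite[Section 2.4.3]{EG}. Fix such a point, different from all the $p^j$, and let $\eta>0$. There are a
constant $c$ and a set of radii $s$ of positive measure such that $|f-c|<\eta$ on $\partial B(x,s)$. We may
take these radii in an interval $(s_1,s_2)$, where $s_1>0$ and $\overline B(x,s_2)\subset\Om$ contains no
$p^j$. By Theorem~\ref{th:comp}(iii), for each large $k$ we have $|f_k-c|<2\eta$ on one of these circles.
Since $f_k$ has no local extremum inside, $|f_k-c|<2\eta$ on $B(x,s_1)$. Thus $f_k(x_k)$ has a limit, the
same for all $x_k\to x$. This limit equals $f(x)$ for a.e.\ $x$.

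\step2{Counting.}
For an open set $U\subset\Om$, let $n_k(\xi,U)$ be the number of points of $U$ where $\nabla u_k=\xi$ and
$\det\nabla^2u_k>0$. By Sard's theorem, for a.e.\ $\xi$ this is the number of local extrema of
$u_k-\xi\cdot x$ in $U$. By the area formula,
\begin{equation}\label{area}
4\int_{\R^2}\psi(\xi)\,n_k(\xi,U)\,d\xi=4\int_U\psi(\nabla u_k)(\det\nabla^2u_k)^+\,dx\le\E(u_k;U)\,.
\end{equation}
By Fatou's lemma $\liminf_kn_k(\xi,\Om)<+\infty$ for a.e.\ $\xi$, and Step 1 provides admissible sequences.

Now let $U\supset\Sigma_u$ and $\eta>0$. For a.e.\ $\xi$,
\[
\liminf_{k\to\infty}\big(n_k(\xi,U)+\eta\,n_k(\xi,\Om)\big)\ge\nn(u)\,.
\]
Indeed, if the left side is finite it is attained along a subsequence satisfying (b), and
$p^j\in\Sigma_u$ implies $p^j_k\in U$ for large $k$. Using \eqref{area} and Fatou's lemma, and letting
$\eta\to0$, we get $\liminf_k\E(u_k;U)\ge\kappa\,\nn(u)$. By Theorem~\ref{th:comp}(ii),
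\[
\lim_{k\to\infty}\E(u_k)\ge\E(u;\Om\setminus U)+\kappa\,\nn(u)\,.
\]
We conclude by letting $U$ decrease to a null set.
\end{proof}

\section{Relaxation}\label{s:relax}

The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let $\Om\subset\R^2$ be bounded, open, and convex, and let $\psi$ satisfy \eqref{psi}. For every
$u\in L^\infty(\Om)$,
\begin{equation}\label{main}
\Fbar(u)=\begin{cases}
\displaystyle\int_\Om|\nabla u|\,dx+\int_\Om\psi(\nabla u)(\Delta u)^2\,dx+\kappa\,\nn(u)
&\text{if }u\in X(\Om)\,,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
If $\Fbar(u)<+\infty$, there are $u_k\in W^{2,2}(\Om)$ with $\inf u\le u_k\le\sup u$ such that $u_k\to u$ in
$W^{1,1}(\Om)$ and $\F(u_k)\to\Fbar(u)$.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Consequences of the maximum principle}\label{ss:mp}
Fix $u\in X(\Om)\cap L^\infty(\Om)$ and a sequence $\{f_k\}$ admissible for $(u,0)$. Passing to a
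subsequence, we may assume that for each $j$ the points $p^j_k$ are all maxima or all minima. Let $P^+$ and
$P^-$ be the corresponding finite sets of limits $p^j$, and let $P:=P^+\cup P^-$.

By (a), the restriction of $u$ to $\Om\setminus N$ is continuous, and $f_k\to u$ uniformly on compact
subsets of $\Om\setminus N$. Suprema, infima, and oscillations of $u$ on an open set are taken outside $N$;
they agree with the essential ones. Almost every curve in each of the families of Subsection~\ref{ss:X}
misses $N$, and from now on we require this of regular curves. If $O\Subset\Om$ is open,
$\partial O\cap N=\emptyset$, and $\overline O\cap P^+=\emptyset$, then $f_k$ has no local maximum in $O$ for
large $k$. Therefore
\begin{equation}\label{MP}
\lim_{k\to\infty}\max_{\overline O}f_k=\max_{\partial O}u=\sup_Ou\,.
\end{equation}
This statement, like all those below, has a mirror image for minima and $P^-$.

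The first lemma says that $u$ rises quickly where its gradient is large.

\begin{lemma}\label{lm:gain}
Let $M(s):=\max_{\partial B(y,s)}u$, defined for the radii of regular circles.
\begin{itemize}
\item[(i)] If $M$ is monotone on an interval, then for a.e.\ $s$ in that interval every maximum point $z$ of
$u$ on $\partial B(y,s)$ satisfies $\nabla u(z)=M'(s)(z-y)/s$.
\item[(ii)] There is an absolute constant $C_1$ such that, if $\overline B(y,20r)\subset\Om\setminus P^+$, then
\[
\sup_{B(y,14r)}u-\sup_{B(y,7r)}u\ge\frac{7r}{e(y,r)}-7r\,,\qquad
e(y,r):=C_1\int_{B(y,20r)}\Big(\frac{w^2}{r^2}+|\nabla V|^2\Big)dx\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s$ be the radius of a regular circle at which the monotone extension of $M$ is differentiable. The
tangential derivative vanishes at $z$, so $\nabla u(z)=\mu(z-y)/s$ for some $\mu$. Consider the radial
segments between the radii $s-h$ and $s+h$ whose direction makes an angle less than $h$ with $z-y$. The mean
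over these segments of $\int|\nabla V|\,d\Hone$ is at most $C\|\nabla V\|_{L^2(B(z,Ch))}$, which tends to $0$
with $h$. Since $V$ is continuous on the circle, on one regular segment we have $\nabla u=\nabla u(z)+o(1)$.
At its midpoint $u=M(s)+o(h)$. Hence $M(s\pm h)\ge M(s)\pm\mu h+o(h)$ for a.e.\ small $h$, and so $\mu=M'(s)$.

(ii) By \eqref{MP}, $M(s)=\sup_{B(y,s)}u$ is nondecreasing. By (i),
\[
M'(s)\ge\min_{\partial B(y,s)}|\nabla u|\ge\big(\max_{\partial B(y,s)}w^2\big)^{-1}-1\,.
\]
By the Sobolev inequality on circles, the mean of $\max_{\partial B(y,s)}w^2$ over $s\in(7r,14r)$ is at most
$e(y,r)$ if $C_1$ is large. Now integrate and use Jensen's inequality.
\end{proof}

For small $\delta>0$ and $\dist(x,\partial\Om)>\delta$ we define
\[
\rho(x):=\sup\{s\in[0,\delta]:\osc_{B(x,s)}u\le\delta\}\,,\qquad
\hat u(x):=\sup_{B(x,\rho(x))}u\quad\text{if }\rho(x)>0\,,
\]
where $s=0$ is always allowed. The function $\rho$ is $1$-Lipschitz and positive outside $N$. If $\rho(x)$
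and $\rho(y)$ are positive, then
\begin{equation}\label{hat}
|x-y|<\rho(x)+\rho(y)\quad\Longrightarrow\quad|\hat u(x)-\hat u(y)|\le\delta\,.
\end{equation}

\begin{lemma}\label{lm:hardy}
Let $A'\Subset\Om$ be open. There is $\Theta\in L^1(A')$ such that, for all small $\delta$,
\[
w/\rho\in L^2(A')\qquad\text{and}\qquad\delta/\rho\le\Theta\quad\text{a.e.\ in }A'.
\]
Moreover, every $p\in P$ with $\rho(p)=0$ belongs to $\Sigma_u$.
\end{lemma}

\begin{proof}
Let $\mathcal M\in L^2(\R^2)$ be the Hardy--Littlewood maximal function of $|\nabla V|$ restricted to a fixed
compact neighbourhood of $\overline{A'}$ in $\Om$. Suppose that
\begin{equation}\label{circ}
\osc_{\partial B(y,s)}u\ge\delta/2\qquad\text{for a.e.\ }s\in(R,2R)\,.
\end{equation}
Each of these circles contains a point where $|\nabla u|\ge\delta/(4\pi R)$, so on the whole circle
$w\le C(R/\delta)^{1/2}+\int_{\partial B(y,s)}|\nabla V|\,d\Hone$. The mean $\bar w$ of $w$ on the annulus thus
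satisfies
\begin{equation}\label{wbar}
\bar w\le C\Big(\frac R\delta\Big)^{1/2}+\frac CR\int_{B(y,2R)}|\nabla V|\,dx\,.
\end{equation}
At a Lebesgue point $x\in B(y,2R)$ of $w$, the pointwise Poincar\'e inequality gives
$|w(x)-\bar w|\le CR\mathcal M(x)$. Hence $w(x)\le CR\mathcal M(x)+C(R/\delta)^{1/2}$. Distinguishing which
term is larger, we obtain
\begin{equation}\label{pthardy}
\frac{w(x)}R\le C\Big(\mathcal M(x)+\frac1{\delta\,w(x)}\Big)\,.
\end{equation}
The right side belongs to $L^2(A')$, because $w^{-2}\in L^1(\Om)$.

Let $p\in P$ with $\rho(p)=0$. By \eqref{MP} on annuli, the maximum and the minimum of $u$ on
$\partial B(p,s)$ have limits as $s\to0$, and these are also the limits of $\sup_{B(p,s)}u$ and
$\inf_{B(p,s)}u$. So \eqref{circ} holds with $y=p$ for all small $R$. By \eqref{wbar}, $\bar w\to0$ as
$R\to0$, and so $p\in\Sigma_u$.

Now let $x\in A'\setminus\Sigma_u$ with $0<\rho(x)<\delta$. If $\dist(x,P)>2\rho(x)$, then \eqref{circ} holds
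with $y=x$ and $R=\rho(x)$, by \eqref{MP}. Then \eqref{pthardy} bounds $w/\rho$, and it also gives
$\delta/\rho\le C(\mathcal Mw^{-1}+w^{-2})$. Otherwise $1/\rho(x)\le2/\dist(x,P)$. So we can take
\[
\Theta:=1+C(\mathcal Mw^{-1}+w^{-2})+2/\dist(\cdot,P)\,.
\]
It remains to bound $w/\rho$ when $|x-p|\le2\rho(x)$ for some $p\in P$. Since $w\le1$, only small values of
$\rho(x)$ matter. For these the inequality $\rho(p)\le3\rho(x)$ forces $\rho(p)=0$, and \eqref{pthardy} applies
with $y=p$ and $R=2\rho(x)$.
\end{proof}

\subsection{Three elementary constructions}
Let $\beta(s):=1-\frac{\sqrt s}{2(1-s)}$ for $0\le s<1$, and $\beta(s):=-\infty$ for $s\ge1$. The \emph{peak}
with centre $z$, radius $R$, base $c$, and amplitude $h>0$ is the function
\[
b(x):=c+h\,\beta(|x-z|/R)\,.
\]
Its \emph{top} is $b(z)=c+h$, and $b>c$ on $\overline B(z,R/2)$. To \emph{round} a peak is to replace it, on a
small disc centred at $z$, by the paraboloid that matches it to first order on the boundary of that disc. The
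new part is the \emph{cap}. A rounded peak is locally $C^{1,1}$ in $B(z,R)$. For small caps it stays below
$c+h$ and is uniformly close to $b$.

\begin{lemma}\label{lm:peak}
We have $\E(b;B(z,R)\setminus\{z\})\le CR/h$. The energy $\E$ of a cap is less than $\kappa$.
\end{lemma}

\begin{proof}
Since $\psi(\xi)\le C|\xi|^{-3}$, the first energy is at most
\[
C\,\frac Rh\int_0^1|\beta'|^{-3}\Big(\beta''+\frac{\beta'}s\Big)^2s\,ds\,.
\]
Here $\beta'<0$, and the integrand is $O(s^{-1/2})$ near $0$ and bounded near $1$. On a cap the square of the
Laplacian is four times the Hessian determinant, and the gradient is injective. The second claim follows by a
change of variables.
\end{proof}

\begin{lemma}\label{lm:bridge}
Let $Q$ be a closed disc of radius $\sigma$. Any two points $a,b\in\partial Q$ are joined in $Q$ by a curve
$T(a,b)$, called a \emph{bridge}, with the following properties for an absolute constant $C$.
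\begin{itemize}
\item[(i)] The length of $T(a,b)$ is at most $C\sigma$, and $\dist(z,\{a,b\})\le C\dist(z,\partial Q)$ for all
$z\in T(a,b)$.
\item[(ii)] If there are two disjoint paths in $Q$, one from $a$ to $b$ and one from $a'$ to $b'$, then
$\dist(\{a,b\},\{a',b'\})\le C\dist(T(a,b),T(a',b'))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be the unit disc and let $J$ be a shortest closed arc with endpoints $a,b$. Let $d_J$ be the angular
distance to $\{a,b\}$ on $J$, extended by $0$ to the circle. Set
\[
T(a,b):=\{(1-d_J(\phi)/\pi)e^{i\phi}:\phi\in J\}\,.
\]
This curve lies in $\{1/2\le|x|\le1\}$, where polar coordinates are bi-Lipschitz, and (i) follows. In (ii) the
two pairs do not separate each other on the circle, by the Jordan curve theorem. So $J$ and $J'$ are disjoint or
nested. Let $\omega$ be the angular distance between the pairs. Disjoint arcs are at distance at least $\omega$.
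If $J\subset J'$, then $d_{J'}\ge d_J+\omega$ on $J$, and $d_{J'}$ is $1$-Lipschitz. In both cases (ii) follows.
\end{proof}

The last lemma is a standard fact on obstacle problems (see \cite{KS}). We include the short proof.

\begin{lemma}\label{lm:obst}
Let $A$ be bounded, open, and convex. Suppose that, near each point of $\overline A$, $v^-$ is the maximum and
$v^+$ the minimum of finitely many $C^{1,1}$ functions, and that $v^-<v^+$ on $\overline A$. Let $\ell^-\le\ell^+$
be affine, with $v^-\le\ell^+$ and $\ell^-\le v^+$ on $\overline A$. Then there is $v\in W^{2,2}_{\rm loc}(A)$ such that
\begin{itemize}
\item[(i)] $v^-\le v\le v^+$, $\ell^-\le v\le\ell^+$, and $\Delta v=0$ a.e.\ on $\{v^-<v<v^+\}$;
\item[(ii)] if $B(x,s)\subset A$ and $v^-\le c\le v^+$ on $B(x,s)$ for a constant $c$, then
\[
\int_{B(x,s/2)}|\nabla v|^2\,dy\le C\sup_{B(x,s)}|v-c|^2\,.
\]
\end{itemize}
\end{lemma}

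\begin{proof}
For some $\Lambda>0$ we have $\Delta v^-\ge-\Lambda$ and $\Delta v^+\le\Lambda$ in the sense of distributions.
Let $v$ be the unique minimizer of
\[
\int_A\Big(\tfrac12|\nabla v|^2+\Lambda\max\{v^--v,0\}+\Lambda\max\{v-v^+,0\}\Big)dx
\]
with boundary values $\max\{v^-,\ell^-\}$. Then $|\Delta v|\le\Lambda$, so $v\in W^{2,2}_{\rm loc}(A)$, and $v$ is
harmonic where $v^-<v<v^+$. On $\{v<v^-\}$ we have $\Delta v=-\Lambda\le\Delta v^-$, so this set is empty by the
maximum principle. Similarly $v\le v^+$. Truncation by the harmonic functions $\ell^\pm$ keeps $v$ between the
obstacles and does not increase its Dirichlet integral. Hence $\ell^-\le v\le\ell^+$ by uniqueness. For (ii), take
a cut-off function $\eta$ in $B(x,s)$. The functions $v-\tau\eta^2(v-c)$, $0<\tau<1$, lie between the obstacles.
Letting $\tau\to0$ gives $\int\eta^2|\nabla v|^2\le4\int|\nabla\eta|^2(v-c)^2$.
\end{proof}

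\subsection{The recovery sequence}

\begin{proposition}\label{pr:rec}
Let $u$ and $\{f_k\}$ be as in Subsection~\ref{ss:mp}, and let $n:=\#\{j:p^j\in\Sigma_u\}$. Let $A\Subset\Om$ be
open and convex, with $\partial A\cap N=\emptyset$, and let $\ell^\pm$ be affine functions with
$\ell^-\le u\le\ell^+$. Then for small $\delta>0$ there are $v_\delta\in W^{2,2}_{\rm loc}(A)$ with
$\ell^-\le v_\delta\le\ell^+$ such that, as $\delta\to0$,
\[
v_\delta\to u\ \text{ in }W^{1,1}_{\rm loc}(A)\,,\qquad\limsup\E(v_\delta;A)\le\E(u;A)+\kappa n\,.
\]
\end{proposition}

\begin{proof}
Fix an open set $A'$ with $A\Subset A'\Subset\Om$ and a large absolute constant $K$. We use five parameters,
\[
\delta\,,\quad\e\,,\quad t_0\,,\quad t\,,\quad1/m\,,
\]
each of which is taken small in terms of the preceding ones. Constants $C$ are independent of all five.
Constants $C_*$ may depend on $\delta$ and $\e$, but not on $t_0$, $t$, or $m$.

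\step1{Flat and steep discs.}
Set
\[
r(x):=\min\{\e,\rho(x)/K\}\,,\qquad D:=\{x\in\overline A:\rho(x)=0\}\,.
\]
The function $r$ is $1/K$-Lipschitz, and $D$ is a compact subset of $A\cap N$. Choose a maximal family of points
$x_i\in\overline A\setminus D$ for which the discs $B(x_i,r_i/5)$ are disjoint, where $r_i:=r(x_i)$. The discs
$B_i:=B(x_i,r_i)$ cover $\overline A\setminus D$. The concentric discs $20B_i$ lie in $A'$ and have bounded overlap,
and $0.9r_i\le r\le1.1r_i$ on $20B_i$. Only finitely many $r_i$ exceed a given positive number.

Let $\Gamma$ be the union of the lines of a square grid of mesh $\e$, parallel to the axes. Put
$\Phi:=(\nabla V,\psi(\nabla u)^{1/2}\nabla^2u)\in L^2_{\rm loc}(\Om)$ and
\[
\vartheta(x):=\frac1\e\int_{\Gamma\cap B(x,20\e)}|\Phi(y)-\Phi(x)|^2\,d\Hone(y)\,.
\]
The mean of $\int_{A'}\vartheta\,dx$ over the translations of $\Gamma$ is at most
$C\sup_{|h|\le20\e}\|\Phi(\cdot+h)-\Phi\|^2_{L^2(A')}$. So we can choose $\Gamma=\Gamma(\e)$, made of regular
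lines, so that $\int_{A'}\vartheta\,dx\to0$ as $\e\to0$.

Let $\varphi$ be the threefold convolution of the characteristic function of $[-\frac12,\frac12]$. Summing over the
vertices $z$ of the grid, define the $C^{1,1}$ spline
\[
u_\e(x):=\sum_zu(z)\,\varphi\Big(\frac{x_1-z_1}\e\Big)\varphi\Big(\frac{x_2-z_2}\e\Big)\,.
\]
This formula reproduces affine functions, and $u_\e(x)$ is an average of values of $u$ at vertices in $B(x,3\e)$.
Summation by parts shows that $\partial_ju_\e(x)$ and $\partial_{jj}u_\e(x)$ are averages of $\partial_ju$ and
$\partial_{jj}u$ over $\Gamma\cap B(x,3\e)$, with probability densities bounded by $C/\e$.

Let $\Gamma_i$ be the part of $\Gamma$ in the closed square with centre $x_i$ and side $20\e$. We call the index $i$
\emph{flat} if
\[
r_i=\e\qquad\text{and}\qquad\int_{\Gamma_i}|\nabla V|\,d\Hone\le\delta\max_{\Gamma_i}w\,,
\]
and \emph{steep} otherwise. Let $G$ be the union of the discs $4B_i$ with $i$ flat. If $i$ is flat, then
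$w\ge(1-\delta)\max_{\Gamma_i}w$ on the connected set $\Gamma_i$. By \eqref{DPsi} there is $\zeta_i\in\R^2$ with
\begin{equation}\label{flat}
|\nabla u-\zeta_i|\le C\delta\jap{\zeta_i}\ \text{ on }\Gamma_i\,,\qquad
|\nabla u_\e-\zeta_i|\le C\delta\jap{\zeta_i}\ \text{ on }4B_i\,.
\end{equation}
By \eqref{psi}, the values of $\psi$ at all these gradients differ by factors $1+O(\delta)$. Therefore
\[
\big|\psi(\nabla u_\e)^{1/2}\Delta u_\e-\psi(\nabla u)^{1/2}\Delta u\big|\le C\delta|\Phi|+C\vartheta^{1/2}
\quad\text{a.e.\ in }G\,,
\]
and for small $\e$
\begin{equation}\label{Espline}
\E(u_\e;G\cap A)\le\E(u;A)+C\delta\,.
\end{equation}

Let $e_i:=e(x_i,r_i)$ be as in Lemma~\ref{lm:gain}. We claim that
\begin{equation}\label{steep}
\sum_{i\text{ steep}}e_i\to0\qquad\text{as }\e\to0\,.
\end{equation}
The indices with $r_i<\e$ contribute at most a constant times the integral of $w^2/\rho^2+|\nabla V|^2$ over
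$A'\cap\{0<\rho<2K\e\}$. This tends to $0$ by Lemma~\ref{lm:hardy}. If $i$ is steep and $r_i=\e$, the trace and
Poincar\'e inequalities give
\[
e_i\le C\max_{\Gamma_i}w^2+C\int_{20B_i}|\nabla V|^2\,dx
\le\frac C{\delta^2}\int_{20B_i}(|\nabla V|^2+\vartheta)\,dx\,.
\]
Hence the integral of $w^2$ over the union of these discs $20B_i$ is at most $C\e^2/\delta^2$. As $w>0$ a.e., the
measure of this union tends to $0$. Summing the last display now proves \eqref{steep}.

\step2{Tracks.}
For steep $i$ put
\[
M_i:=\sup_{7B_i}u\,,\qquad h_i:=r_i/e_i\,,\qquad H_i:=M_i+2h_i\,.
\]
By \eqref{steep} we may assume $e_i\le1/4$, so that $h_i\ge4r_i$.

Suppose that $\overline{20B_i}$ contains a point $p\in P$. Then $\rho(p)>0$, and since $P$ is finite we get
$r_i=r(p)=\e$ for small $\e$. Also $p\in\Sigma_u$, since otherwise $e_i$ would stay bounded away from $0$ as
$\e\to0$. If $p\in P^+$ we call $i$ \emph{exceptional}. If $i$ is steep and not exceptional, Lemma~\ref{lm:gain}(ii)
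gives a point
\[
y_i\in14B_i\setminus N\qquad\text{with}\qquad u(y_i)>M_i+5h_i\,.
\]

Since $\Hone(D)=0$, for every large $m$ we can cover $D$ by a finite union $W_m\Subset A$ of open discs, each meeting
$D$, whose closures are disjoint, whose boundaries miss $N$, and whose diameters have sum at most $1/m$. In particular
$r\le1/m$ on $\overline W_m$. Only finitely many steep indices satisfy $B_i\not\subset W_m$. We choose $k\ge m$ so
large that $f:=f_k$ satisfies, for all the non-exceptional ones,
\begin{equation}\label{f}
|f-u|<h_i\ \text{ on }\partial W_m\cup\{y_i\}\,,\qquad|f-M_i|\le2\delta\ \text{ on }14B_i\ \text{ if }r_i<\e\,.
\end{equation}
The second condition can be met by \eqref{MP}, because $\overline{20B_i}\cap P=\emptyset$ and
$\osc_{20B_i}u\le\delta$.

Given a steep index $i$ with $B_i\not\subset W_m$, we either stop or choose a successor, by the following rules.
\begin{itemize}
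\item[(R1)] If $i$ is exceptional, we stop.
\item[(R2)] If $y_i\notin\overline A$, or if $y_i\in B_j$ for a flat $j$, we stop.
\item[(R3)] Otherwise we define a point $z_i$. If $y_i\notin W_m$, let $z_i:=y_i$. If $y_i\in W_m$, let $z_i$
maximize $f$ on the component of $\overline W_m\cap\{f>M_i\}$ containing $y_i$, and join $y_i$ to $z_i$ by a path
in that component. If $z_i\in W_m$, then $z_i$ is a local maximum point of $f$, and we stop. If not, the successor
of $i$ is a fixed index $j$ with $z_i\in B_j$.
\end{itemize}
A successor $j$ is steep and satisfies $B_j\not\subset W_m$. By \eqref{f},
\begin{equation}\label{rise}
M_j\ge u(z_i)>M_i+3h_i\,.
\end{equation}
A steep index with $r_i\ge\e/2$ is called \emph{initial}. The finite sequence formed by an initial index and its
iterated successors is an \emph{ascending track}. \emph{Descending tracks} are defined by the mirror construction,
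with the same $W_m$ and $f$. There are at most $C_*$ tracks. We describe the next constructions for ascending tracks,
and always perform them for both kinds.

Let $I_m$ be the set of indices on all tracks. Since $u$ is bounded, \eqref{rise} bounds the sum of the $h_i$ along a
track, apart from its last index. As $r_i=h_ie_i$, the Cauchy--Schwarz inequality and \eqref{steep} yield the key
estimate
\begin{equation}\label{half}
\sum_{i\in I_m}r_i^{1/2}\le C_*\,.
\end{equation}
We restrict $m$ to a subsequence along which each index either belongs to $I_m$ for all large $m$ or belongs to
only finitely many $I_m$. Let $I$ be the set of indices of the first kind. For any $s>0$ and large $m$, the sets
$I_m$ and $I$ have the same elements with $r_i\ge s$. Hence \eqref{half} gives
\begin{equation}\label{tail}
S(s):=\sum_{i\in I,\ r_i<s}r_i^{1/2}\to0\ \text{ as }s\to0\,,\qquad
\sum_{i\in I_m\setminus I}r_i\to0\ \text{ as }m\to\infty\,.
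\end{equation}

\step3{Redrawing the tracks near $D$.}
For $s<\e/2$, an \emph{$s$-run} is a maximal block $l_1,\dots,l_q$ of consecutive indices of a track with radii less
than $s$. Let $i$ be the index preceding it. For large $m$ we have $z_i=y_i$ and $r_{l_1}\ge s/2$. So the number of
$s$-runs is at most $C_*s^{-1/2}S(s)$. The \emph{path} of the run passes through
\[
y_i,\ y_{l_1},\ z_{l_1},\ y_{l_2},\ z_{l_2},\ \dots,\ y_{l_q},\ z_{l_q}\,.
\]
It reaches each $y_l$ along a segment, which lies in $14B_l$, and it goes from $y_l$ to $z_l$ along the path chosen in
(R3). At its starting point $s/2\le r\le2s$. The same holds at its endpoint if the track continues after the run.

We call an index on a track \emph{large} if $r_i\ge t_0$. The path of the $t_0$-run following a large index $i$, if
there is one, is the \emph{excursion} from $i$. Its \emph{level} is $H_i$. For small $t_0$ the rules (R1) and (R2)
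never apply in a $t_0$-run, because $\rho$ has a positive minimum on $\partial A$. So an excursion ends either in
$B_j$, where $j$ is the next large index, or at a local maximum point of $f$ in $W_m$.

We modify the excursions of the second kind. Among those ending at a given maximum point, choose one of highest level.
Call its starting index $i^*$ a \emph{summit}, and discard this excursion. Prolong each of the others backwards along
the discarded one, so that it ends at $y_{i^*}$. Now $t_0/2\le r\le2t_0$ at both ends of every excursion. By \eqref{f}
and \eqref{rise}, an ascending excursion $\gamma$ of level $H$ satisfies
\begin{equation}\label{level}
f\ge H-2\delta\ \text{ on }\gamma\,,\qquad\hat u\ge H\ \text{ on the segments of }\gamma\,.
\end{equation}
For a descending excursion of level $H'$ the corresponding bounds are $f\le H'+2\delta$ and $\hat u\le H'+\delta$.

Next consider the $t$-runs, of both kinds of tracks. The path of each lies in the closed disc centred at its starting
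point with radius $t+28\sum_lr_l+1/m$, the sum being over the run. Let $Q_0$ be the union of these discs. By
\eqref{tail} and the bound on the number of runs, for large $m$ their radii $\sigma$ satisfy
\begin{equation}\label{radii}
\sum\sigma^{1/2}\le C_*S(t)+t\,.
\end{equation}
Outside $Q_0$ the excursions consist of segments belonging to indices $l\in I$ with $t\le r_l<t_0$, each used at most
$C_*$ times. Therefore
\begin{equation}\label{outer}
\sum_\gamma\int_{\gamma\setminus Q_0}r^{-1/2}\,ds\le C_*S(t_0)\,.
\end{equation}

We let the discs grow for a time $\tau\in[0,1]$, as in \cite{Je,Sa}. Whenever two closed discs meet, we replace them
by a disc containing both whose radius is the sum of their radii. Between these mergers each disc keeps its centre
and grows according to $d\sigma/d\tau=\sigma$. Mergers do not increase $\sum\sigma^{1/2}$, so \eqref{radii} persists
up to a factor $2$. Each disc has radius $\sigma\ge t$ and contains a point where $r\le2t$. Thus, for small $t$,
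\begin{equation}\label{ondisc}
r\le3\sigma<t_0/2\qquad\text{on a disc of radius }\sigma\,.
\end{equation}
In particular the ends of the excursions stay outside the discs. The annuli swept out by the circles overlap neither
each other nor $Q_0$. By the coarea formula and \eqref{outer}, there is a time $\tau\in(0,1)$ at which the closed discs
are disjoint and
\begin{equation}\label{cross}
\sum_\gamma\sum_a\sigma(a)\,r(a)^{-1/2}\le C_*S(t_0)\,.
\end{equation}
Here $a$ runs, with multiplicity, over the points where $\gamma$ meets the circles, and $\sigma(a)$ is the radius of
the circle through $a$. These points are finite in number and lie on segments of $\gamma$. We fix the discs at this
time.

Replace each passage of an excursion through an open disc, from $a$ to $b$, by the bridge $T=T(a,b)$, and set
$R_T:=\min\{r(a),r(b)\}$. Along the redrawn excursion choose points $c_0,c_1,\dots,c_q$, from its start to its end,
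including the ends of all bridges. Set $R_\nu:=R_T$ if the step from $c_{\nu-1}$ to $c_\nu$ lies on the bridge $T$, and
$R_\nu:=r(c_\nu)$ otherwise. We use steps of arc length $R_T/4$ on bridges and $r(c_{\nu-1})/4$ elsewhere, except for a
shorter last step on each bridge and on each remaining arc. Then
\begin{equation}\label{chain}
|c_\nu-c_{\nu-1}|\le R_\nu/2\,,\qquad
\sum_\gamma L_\gamma\le C_*S(t_0)\,,\quad\text{where }L_\gamma:=\sum_{\nu=1}^qR_\nu^{1/2}\,.
\end{equation}
Indeed, a bridge contributes at most $C\sigma R_T^{-1/2}$, which is controlled by \eqref{cross}. A remaining arc
contributes at most $C\int r^{-1/2}\,ds$ plus the value of $r^{1/2}$ at its end. These terms are controlled by
\eqref{outer}, \eqref{ondisc}, \eqref{cross}, and the bound on the number of $t_0$-runs.

\step4{The obstacles.}
For a large index $i$, let $o_i$ be twice the sum of $L_\gamma$ over the excursions, not discarded, that occur on its
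track from $i$ onwards. This depends only on $i$, and $o_i=0$ at a summit and at the end of a track. By \eqref{chain}
we may assume $o_i<\e$. The \emph{lower pieces} are the following functions, each equal to $-\infty$ outside a disc.
\begin{itemize}
\item[(P1)] For flat $i$, the restriction of $u_\e$ to $4B_i$.
\item[(P2)] For each $p\in P^+$ that gives rise to exceptional indices, the peak with centre $p$, radius $50\e$, base
$\sup_{B(p,50\e)}u+\delta$, and amplitude $\delta$. We denote it by $b_i$ for all these indices $i$.
\item[(P3)] For every other large index $i$ of an ascending track, the peak $b_i$ with centre $y_i$, radius $40r_i$,
base $M_i+h_i-o_i$, and amplitude $h_i$. Its top is $H_i-o_i$. If $y_i\in B_j$ with $j$ flat and $\zeta_j\ne0$, we
move the centre to $y_i':=y_i+2\e\zeta_j/|\zeta_j|$; if $\zeta_j=0$ we put $y_i':=y_i$.
\item[(P4)] For each ascending excursion from $i$ and $1\le\nu\le q$, the peak with centre $c_\nu$, radius $R_\nu$, and
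amplitude $R_\nu^{1/2}$, whose base is the top of the preceding peak. For $\nu=1$ the preceding peak is $b_i$.
\end{itemize}
The centre of a peak (P3) is within $18r_i$ of $x_i$. So, for all large $j$,
\begin{equation}\label{cover}
b_j>M_j-o_j\ \text{ on }B_j\,,\qquad\text{and}\qquad b_j>M_j\ \text{ on }B_j\ \text{ if $j$ is initial,}
\end{equation}
where we used $h_j\ge2\e>o_j$ for initial $j$.

Say that a peak is \emph{covered} if its centre lies outside $\overline A$, or if another lower piece is strictly
larger at its centre. We claim that \emph{all peaks are covered, except possibly those in {\rm(P2)} and those of the
summits}.

If the successor $j$ of a large index $i$ is large, then $o_i=o_j$, and $b_j$ covers $b_i$ by \eqref{rise} and
\eqref{cover}. Along an excursion $\gamma$ from $i$, each peak is covered by the next one, by \eqref{chain}. The last
has top $H_i-o_i+L_\gamma$. If $\gamma$ leads to the large index $j$, this equals $H_i-o_j-L_\gamma<M_j-o_j$, and $b_j$
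covers the last peak. If $\gamma$ leads to a summit $i^*$, it equals $H_i-L_\gamma<H_{i^*}$, and $b_{i^*}$ covers it.

It remains to consider $y_i\in B_j$ with $j$ flat. Then $r_i\ge\e/2$. By \eqref{flat} there is an affine function with
gradient $\zeta_j$ that differs by at most $C\delta\jap{\zeta_j}\e$ from $u$ on $\Gamma_j$ and from $u_\e$ on $4B_j$. A
closed grid cell containing $y_i$ lies in $20B_i$, so \eqref{MP} applies to it. Consequently, for small $\delta$,
\[
u_\e(y_i')-u(y_i)\ge(2-\sqrt2)\e|\zeta_j|-C\delta\jap{\zeta_j}\e\ge-\e\,.
\]
Thus $u_\e(y_i')>M_i+5h_i-\e>H_i$. Since $y_i'\in4B_j$, the claim is proved.

The \emph{upper pieces} are the functions (P1), now equal to $+\infty$ outside their discs, and the mirror images of
(P2)--(P4) for descending tracks. The total number of uncovered peaks, lower and upper, is at most $n$. Indeed, a peak
(P2) corresponds to an index $j$ of Definition~\ref{def:n} with $p^j\in\Sigma_u$ and $\rho(p^j)>0$. A summit
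corresponds to an extremum point $p^j_k\in W_m$. For large $m$ this forces $p^j\in D$, so $\rho(p^j)=0$, and
$p^j\in\Sigma_u$ by Lemma~\ref{lm:hardy}. Different uncovered peaks give different indices $j$.

Now round all the peaks. We take the caps so small that \eqref{cover} persists, and that the cap of a covered lower
(upper) peak lies outside $\overline A$ or strictly below (above) another lower (upper) piece. With
$L:=\|u\|_\infty+1$, define
\[
v^-:=\max\{-L,\ \text{lower pieces}-4\delta\}\,,\qquad v^+:=\min\{L,\ \text{upper pieces}+4\delta\}\,.
\]
A point of $\partial G\cap\overline A$ lies in some $B_j$ with $j$ initial, and there $u_\e\le M_j<b_j$. Also, lower
peaks tend to $-\infty$ at the boundary of their discs. So $v^-$, and likewise $v^+$, has the regularity required in
Lemma~\ref{lm:obst}. A point of $\overline A$ where $\rho\ge2K\e$ lies in some $B_j$ with $j$ flat or initial. Hence,
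by \eqref{cover},
\begin{equation}\label{close}
v^-\ge\hat u-5\delta\quad\text{and}\quad v^+\le\hat u+5\delta\qquad\text{on }\overline A\cap\{\rho\ge2K\e\}\,.
\end{equation}

\step5{The obstacles are ordered.}
Taking the inner minimum over all bridges, set
\[
\omega(x):=\frac1K\min\Big\{\rho(x),\ \min_T\big(R_T+\dist(x,T)\big)\Big\}\,.
\]
We claim that, for every $x\in\overline A$,
\begin{equation}\label{order}
\sup_{|y-x|\le\omega(x)}v^-(y)<\inf_{|y-x|\le\omega(x)}v^+(y)\,.
\end{equation}
To a piece with disc $B(z,R)$ we attach an \emph{anchor} $a$. If it is a peak (P4) on a bridge, $a$ is an end of the
bridge nearest to $z$. Otherwise $a:=z$, and in this case $z$ lies outside the open discs of Step 3. In all cases
$R\le50r(a)$. By construction and \eqref{level},
\begin{equation}\label{anchor}
\text{lower piece}\le\hat u(a)+2\delta\,,\qquad\text{upper piece}\ge\hat u(a)-3\delta\,.
\end{equation}
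Take a lower and an upper piece, with data $z,R,a$ and $z',R',a'$, whose discs both meet
$\{|y-x|\le\omega(x)\}$. It is enough to show that the supremum of the first exceeds the infimum of the second by at
most $6\delta$. By \eqref{hat} and \eqref{anchor}, this holds whenever
\begin{equation}\label{near}
|a-a'|<\rho(a)+\rho(a')\,.
\end{equation}

If neither piece is on a bridge, then $|a-x|\le(50\rho(a)+\rho(x))/K$. This gives $|a-x|<\rho(a)$, and similarly
$|a'-x|<\rho(a')$. So \eqref{near} holds.

If one piece is on a bridge $T$, then $K\omega(x)\le2R_T+\omega(x)$, and hence
\begin{equation}\label{zz}
|z-z'|\le3(R+R')\,.
\end{equation}
Suppose first that the two pieces are not on bridges of the same disc. Then a centre lying on a bridge is within
$|z-z'|$ of the boundary of its disc. By Lemma~\ref{lm:bridge}(i),
$|a-a'|\le C(R+R')\le C(\rho(a)+\rho(a'))/K$ with absolute constants, and \eqref{near} holds because $K$ is large.

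Suppose finally that the pieces are on bridges $T,T'$ of the same disc, belonging to excursions of levels $H,H'$. The
lower piece is at most $H$ and the upper piece is at least $H'$, so we are done if $H\le H'+4\delta$. If
$H>H'+4\delta$, the two original excursions are disjoint by \eqref{level}. By \eqref{level} again, $\hat u$ differs by
more than $3\delta$ between any end $y$ of $T$ and any end $y'$ of $T'$. So \eqref{hat} gives
$|y-y'|\ge\rho(y)+\rho(y')\ge K(R+R')$. By Lemma~\ref{lm:bridge}(ii) this contradicts \eqref{zz}, since $K$ is large.
This proves \eqref{order}.

The disc of each piece lies within $C\e$ of its anchor, and $\ell^-(a)\le\hat u(a)\le\ell^+(a)+\delta$. So
\eqref{anchor} also gives $v^-\le\ell^+$ and $\ell^-\le v^+$ for small $\e$. Let $v=v_\delta$ be the function provided by
Lemma~\ref{lm:obst}.

\step6{The energy.}
Where $v$ touches neither obstacle, it is harmonic. At a.e.\ point of contact its first and second derivatives agree
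with those of one of the pieces, and the caps of covered peaks are never touched. By Lemma~\ref{lm:peak},
\[
\E(v;A)\le\E(u_\e;G\cap A)+Cn\frac\e\delta+C\sum_{i\text{ steep}}e_i+C\sum_\gamma L_\gamma+\kappa n\,.
\]
The first four terms come from (P1)--(P4), and the last from the caps of the uncovered peaks. By \eqref{Espline},
\eqref{steep}, and \eqref{chain}, taking $\e$ and then $t_0$ small, we get
\begin{equation}\label{Ev}
\E(v_\delta;A)\le\E(u;A)+\kappa n+C\delta\,.
\end{equation}

\step7{Convergence in $W^{1,1}_{\rm loc}(A)$.}
We have $|v|\le L$, and by \eqref{close} $|v-u|\le6\delta$ a.e.\ on $A\cap\{\rho\ge2K\e\}$. The rest of $A$ has measure
less than $\delta$ for small $\e$. Hence $v_\delta\to u$ in $L^1(A)$.

To estimate the gradient, set $\Xi:=(\delta+\chi_{\{\rho<4K\e\}})/\omega$. Let $T$ be a bridge in a disc $Q$ of radius
$\sigma$. Outside $2Q$ we have $\rho\le C\dist(\cdot,T)$, by \eqref{ondisc}. Inside,
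\[
\int_{2Q}\frac{dx}{R_T+\dist(x,T)}\le R_T^{-1/2}\int_{2Q}\dist(x,T)^{-1/2}\,dx\le C\sigma^{3/2}R_T^{-1/2},
\]
because $T$ has length at most $C\sigma$. By \eqref{cross}, $1/\omega$ is therefore at most $C/\rho$ plus a function
with integral at most $C_*S(t_0)$. By Lemma~\ref{lm:hardy}, for small $\e$ and $t_0$,
\begin{equation}\label{Xi}
\Xi\le C\Theta+\Xi'\qquad\text{with}\qquad\|\Xi'\|_{L^1(A)}\le\delta\,.
\end{equation}

Let $A_0\Subset A$ be open and convex, with $\dist(A_0,\partial A)>\delta$. As in Step 1, cover $A_0\setminus D$ by
discs $B_l':=B(x_l',\omega_l/2)$ with bounded overlap, where $x_l'\in A_0$ and $\omega_l:=\omega(x_l')$. By
\eqref{order} there is a constant between the obstacles on $2B'_l$. Put $\alpha_l:=\delta$ if $\rho(x_l')\ge3K\e$, and
$\alpha_l:=1$ otherwise. Then \eqref{hat}, \eqref{close}, and Lemma~\ref{lm:obst}(ii) give
$\int_{B'_l}|\nabla v|^2\,dx\le C\alpha_l^2$. Also $\alpha_l/\omega_l\le C\Xi$ on $B'_l$. For every measurable
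$U\subset A_0$, the Cauchy--Schwarz inequality now yields
\[
\int_U|\nabla v|\,dx\le C\sum_l\alpha_l|U\cap B'_l|^{1/2}
\le C\Big(\int_A\Xi\,dx\Big)^{1/2}\Big(\int_U\Xi\,dx\Big)^{1/2}.
\]
By \eqref{Xi}, the gradients $\nabla v_\delta$ are bounded in $L^1(A_0)$ and equi-integrable along every sequence
$\delta\to0$. By \eqref{Ev} and Theorem~\ref{th:comp}, applied on $A_0$, they converge to $\nabla u$ in measure.
Vitali's theorem gives $v_\delta\to u$ in $W^{1,1}(A_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The inequality $\ge$ in \eqref{main} holds for every $u\in L^1(\Om)$, by Theorem~\ref{th:lower} and the lower
semicontinuity of the total variation.

Conversely, let $u\in X(\Om)$ be bounded, with $\E(u)+\nn(u)<+\infty$. Choose $\xi$ and an admissible sequence that
realize $\nn(u)$. We may assume $0\in\Om$. Given $\theta\in(\frac12,1)$, choose $\theta'\in(\theta,1)$ such that the
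boundary of $A:=\theta'\Om$ misses $N$. This is possible because the gauge of $\Om$ is Lipschitz. We apply
Proposition~\ref{pr:rec} to $u-\xi\cdot x$, with $\ell^-:=\inf u-\xi\cdot x$, $\ell^+:=\sup u-\xi\cdot x$, and the
weight $\psi(\cdot+\xi)$. This weight satisfies \eqref{psi} and has the same $\kappa$. Adding $\xi\cdot x$ back, we
obtain $v_\delta\in W^{2,2}(\theta\Om)$ with $\inf u\le v_\delta\le\sup u$ and
\[
v_\delta\to u\ \text{ in }W^{1,1}(\theta\Om)\,,\qquad
\limsup_{\delta\to0}\E(v_\delta;\theta\Om)\le\E(u)+\kappa\,\nn(u)\,.
\]
The functions $v_\delta(\theta\,\cdot)$ belong to $W^{2,2}(\Om)$, and by \eqref{psi}
$\E(v_\delta(\theta\,\cdot))\le(1+C(1-\theta))\E(v_\delta;\theta\Om)$. Since $u(\theta\,\cdot)\to u$ in $W^{1,1}(\Om)$
as $\theta\to1$, a diagonal argument completes the proof.
\end{proof}

\subsection{Continuous images}
A point $p\in\Om$ is a \emph{cusp} of $u\in C(\Om)$ if $(u(x)-u(p))/|x-p|$ tends to $+\infty$, or to $-\infty$, as
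$x\to p$.

\begin{theorem}\label{th:cusps}
Let $u\in X(\Om)$ be bounded and continuous, with $\E(u)<+\infty$. Then $\Fbar(u)<+\infty$ if and only if
$u-\xi\cdot x$ has finitely many local extrema for some $\xi\in\R^2$. In this case $\nn(u)$ is the number of cusps of $u$.
\end{theorem}

\begin{proof}
If $u-\xi\cdot x$ has finitely many local extrema, the constant sequence is admissible, and $\Fbar(u)<+\infty$ by
Theorem~\ref{th:main}. Conversely, let $\Fbar(u)<+\infty$. For a.e.\ $\xi$ there is an admissible sequence, by
Theorem~\ref{th:lower}. By \eqref{MP}, each strict local extremum of $u-\xi\cdot x$ is one of the finitely many points
$p^j$. Moreover, for a.e.\ $\xi$ all local extrema are strict. Indeed, for each closed disc $Q\subset\Om$ with rational
centre and radius, the convex function $\xi\mapsto\max_Q(u-\xi\cdot x)$ is differentiable a.e., and where it is
differentiable the maximum point is unique. The same holds for minima.

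A cusp is a strict local extremum of $u-\xi\cdot x$ for every $\xi$, so it is among the points $p^j$ of every
admissible sequence. To prove the last assertion we may assume that $u$ itself has finitely many local extrema. It then
suffices to show that a local maximum point $p$ belongs to $\Sigma_u$ if and only if it is a cusp.

Let $M(s):=\max_{\partial B(p,s)}u$. For small $s$ we have $M(s)<u(p)=M(0+)$, and by \eqref{MP} on annuli $M$ is
nonincreasing near $0$. Let $\bar V(s)$ be the mean of $V$ on $B(p,s)$. Since $\int_{B(p,4s)}|\nabla V|^2\to0$, the
Poincar\'e inequality and Fubini's theorem show that $V=\bar V(s)+o(1)$ uniformly on at least half of the circles with
radii in $(s,2s)$. The same holds on some regular radial segment between the radii $s$ and $4s$. The cluster set of
$\bar V(s)$ as $s\to0$ is therefore a connected subset of $\Psi(\R^2)\cup\{0\}$.

This set contains no point $\Psi(\zeta)$ with $\zeta\ne0$. Indeed, on a circle where $\nabla u$ is uniformly close to
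$\zeta$, the maximum of $u$ is attained near the direction of $\zeta$. There the radial derivative is positive, contrary
to Lemma~\ref{lm:gain}(i). So only two cases remain. If $\bar V(s)\to0$, then $p\in\Sigma_u$, and
Lemma~\ref{lm:gain}(i) gives $(M(s)-M(2s))/s\to+\infty$. Hence $p$ is a cusp. If $\bar V(s)\to\Psi(0)$, then
$p\notin\Sigma_u$. For small $s=2^{-j}$ the circles and segments above form a connected set on which $|\nabla u|\le1$.
Hence $|u-u(p)|\le Cs$ on these circles, and $p$ is not a cusp.
\end{proof}

\begin{remark}\label{rm:examples}
Let $\Om=B(0,\frac12)$, with polar coordinates $(s,\phi)$.

(i) The functions $s^{1/2}$ and $s^{1/2}\cos2\phi$ belong to $X(\Om)$ and have finite energy $\E$. By
Theorem~\ref{th:cusps}, $\nn=1$ for the first and $\nn=0$ for the second.

(ii) Let $u:=(1-s^{1/4})\cos2\phi$. Since $|\nabla^2u|\le Cs^{-2}$ and $|\nabla u|\ge(|\sin2\phi|+s^{1/4})/(Cs)$, we
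have $u\in X(\Om)$ and $\E(u)<+\infty$. Two ridges rise towards the origin and two valleys fall towards it. We claim
that $\nn(u)=3$. Replacing $u$ on $B(0,1/k)$ by the cone over its boundary values, with value $2$ at the origin, gives
an admissible sequence with one maximum and two minima. Conversely, take any admissible sequence and a small disc about
$0$ with regular boundary. Choose $c<1$ larger than $|u-\xi\cdot x|$ on that boundary. For large $k$, the set
$\{f_k>c\}$ meets both ridges inside the disc, and $\{f_k<-c\}$ meets both valleys. If the ridges are joined in the
disc through the first set, the valleys cannot be joined through the second. So the two sets have at least three
components in the disc, and each contains a local extremum.
\end{remark}

\section{The restoration problem and the staircase effect}\label{s:stair}

Given $g\in L^2(\Om)$ and $\lambda>0$, consider the restoration problem with grey levels in $[0,1]$,
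\begin{equation}\label{P}
\inf\Big\{\F(u)+\lambda\int_\Om(u-g)^2\,dx:\ u\in W^{2,2}(\Om),\ 0\le u\le1\Big\}\,,
\end{equation}
together with the problem
\begin{equation}\label{RP}
\min\Big\{\int_\Om|\nabla u|\,dx+\E(u)+\kappa\,\nn(u)+\lambda\int_\Om(u-g)^2\,dx:\ u\in X(\Om),\ 0\le u\le1\Big\}\,.
\end{equation}

\begin{theorem}\label{th:rest}
Let $\Om$ and $\psi$ be as in Theorem~\ref{th:main}.
\begin{itemize}
\item[(i)] Problem \eqref{RP} has a solution, and its value equals that of \eqref{P}. Every minimizing sequence of
\eqref{P} has a subsequence converging in $W^{1,1}(\Om)$ to a solution of \eqref{RP}, and every solution is such a limit.
\item[(ii)] Let $g_k\rightharpoonup g$ weakly in $L^2(\Om)$, and let $u_k$ solve \eqref{RP} with datum $g_k$. Then a
subsequence of $\{u_k\}$ converges in $W^{1,1}(\Om)$ to a solution of \eqref{RP} with datum $g$.
\end{itemize}
\end{theorem}

\begin{proof}
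(i) The recovery sequences of Theorem~\ref{th:main} respect the constraint and converge in $L^2(\Om)$. So the value of
\eqref{P} is at most the infimum in \eqref{RP}. Let $\{u_k\}$ be minimizing for \eqref{P}. By Theorem~\ref{th:comp}, a
subsequence converges in $L^2(\Om)$ to some $u\in X(\Om)$, with $\nabla u_k\to\nabla u$ a.e. By Fatou's lemma and
Theorem~\ref{th:lower},
\[
\int_\Om|\nabla u|\,dx\le\liminf_{k\to\infty}\int_\Om|\nabla u_k|\,dx\,,\qquad
\E(u)+\kappa\,\nn(u)\le\liminf_{k\to\infty}\E(u_k)\,.
\]
Hence $u$ solves \eqref{RP}, the two values agree, and $\int_\Om|\nabla u_k|\to\int_\Om|\nabla u|$. Together with the
convergence a.e., this gives $\nabla u_k\to\nabla u$ in $L^1$. Finally, the recovery sequence of any solution is
minimizing for \eqref{P}.

(ii) Comparison with $0$ shows that $\{u_k\}$ is bounded in $W^{1,1}(\Om)$. As $0\le u_k\le1$, it is relatively compact
in $L^2(\Om)$. Thus $\int_\Om(u_k-v)(g_k-g)\,dx\to0$ for every competitor $v$, and so $\{u_k\}$ is a minimizing sequence
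for \eqref{RP} with datum $g$. By Theorem~\ref{th:main} there is a minimizing sequence $\{v_k\}$ for \eqref{P} with
$\|v_k-u_k\|_{W^{1,1}}\le1/k$. The conclusion follows from (i).
\end{proof}

\begin{remark}
Part (ii) excludes staircasing in the following sense, for every $\lambda>0$: the reconstructions have no jumps, and
weakly vanishing noise produces neither oscillation nor concentration of their gradients. For the Rudin--Osher--Fatemi
model, a uniformly small perturbation of a ramp can give a piecewise constant reconstruction \cite[Section 4]{DFLM}.
\end{remark}

\begin{remark}
The term $\kappa\,\nn(u)$ cannot be dropped from \eqref{RP}. Take $g(x)=|x|^{1/2}$ on the unit disc. By the lower
semicontinuity of $\Fbar$, the value of \eqref{P} tends to $\int_\Om|\nabla g|\,dx+\E(g)+\kappa$ as
$\lambda\to+\infty$. Without that term, the value of \eqref{RP} would be at most $\int_\Om|\nabla g|\,dx+\E(g)$. For this
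datum and large $\lambda$, the model therefore has a Lavrentiev gap between $W^{2,2}(\Om)$ and $X(\Om)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AM} E.~Acerbi, D.~Mucci, Curvature-dependent energies: the elastic case, \emph{Nonlinear Anal.} 153 (2017), 7--34.

\bibitem{BBC} F.~Bethuel, H.~Brezis, J.-M.~Coron, Relaxed energies for harmonic maps, in \emph{Variational Methods
(Paris, 1988)}, Birkh\"auser, Boston, 1990, 37--52.

\bibitem{BKP} K.~Bredies, K.~Kunisch, T.~Pock, Total generalized variation, \emph{SIAM J. Imaging Sci.} 3 (2010), 492--526.

\bibitem{CL} A.~Chambolle, P.-L.~Lions, Image recovery via total variation minimization and related problems,
\emph{Numer. Math.} 76 (1997), 167--188.

\bibitem{CMM} T.~Chan, A.~Marquina, P.~Mulet, High-order total variation-based image restoration,
\emph{SIAM J. Sci. Comput.} 22 (2000), 503--516.

\bibitem{DFLM} G.~Dal Maso, I.~Fonseca, G.~Leoni, M.~Morini, A higher order model for image restoration: the one
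dimensional case, \emph{SIAM J. Math. Anal.} 40 (2009), 2351--2391.

\bibitem{DGR} K.~Deckelnick, H.-C.~Grunau, M.~R\"oger, Minimising a relaxed Willmore functional for graphs subject to
boundary conditions, \emph{Interfaces Free Bound.} 19 (2017), 109--140.

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{GMS} M.~Giaquinta, G.~Modica, J.~Sou\v cek, \emph{Cartesian Currents in the Calculus of Variations II},
Springer, Berlin, 1998.

\bibitem{GG} H.-C.~Grunau, B.~Gulyak, Regular curves, singular graphs: Cantor parts and the relaxed Willmore energy,
arXiv:2607.12899 (2026).

\bibitem{Ha} P.~Haj\l asz, Pointwise Hardy inequalities, \emph{Proc. Amer. Math. Soc.} 127 (1999), 417--423.

\bibitem{Je} R.~L.~Jerrard, Lower bounds for generalized Ginzburg--Landau functionals, \emph{SIAM J. Math. Anal.} 30
(1999), 721--746.

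\bibitem{KS} D.~Kinderlehrer, G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications},
Academic Press, New York, 1980.

\bibitem{PS} K.~Papafitsoros, C.-B.~Sch\"onlieb, A combined first and second order variational approach for image
reconstruction, \emph{J. Math. Imaging Vision} 48 (2014), 308--338.

\bibitem{ROF} L.~I.~Rudin, S.~Osher, E.~Fatemi, Nonlinear total variation based noise removal algorithms,
\emph{Phys. D} 60 (1992), 259--268.

\bibitem{Sa} E.~Sandier, Lower bounds for the energy of unit vector fields and applications, \emph{J. Funct. Anal.} 152
(1998), 379--403.

\end{thebibliography}
\end{document}
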